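# How much disagreement makes Bayesian model probabilities overconfident?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior model probabilities are overconfident when they give near certainty to one model on the observed data and near certainty to a rival on a replicate. Earlier explanations concern regular models of fixed dimension or conjugate linear regression. We give one that needs no smoothness, no identifiability and no restriction on the dimension. Consider independent data and any two models with positive, factorizing likelihoods that meet a first-moment condition. We prove a finite-sample inequality showing that the model probabilities are driven to zero and one once the disagreement between the models' leave-one-out predictions is large relative to $1+d$, where $d$ is their effective degrees of freedom. Every such comparison whose winner remains in doubt is overconfident. We then consider Gaussian data and regression models with known error covariance, log-concave priors and a bounded ratio of true to assumed variance. There, a squared distance between fitted values that is large relative to $\log(e+d)$ is already enough, and we obtain a necessary and sufficient condition for overconfidence. Examples show that the order of neither threshold can be lowered.

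**Significance Statement.** Bayesian model comparisons often look decisive and then fail to replicate. For a very large class of models for independent data, we show that intermediate model probabilities are rare whenever the models disagree by much more than their effective complexity. A decisive result is then expected even if the winner is determined by chance.

---

A posterior model probability close to one is usually read as settling a comparison. Oelrich et al. [1] showed how unsafe this reading can be. In applications from macroeconomics and neuroscience, resampled datasets gave overwhelming support to different models. They explained this by computing the sampling variance of the log Bayes factor in Gaussian linear regression with known variance and $g$-priors. The variance grows with the distance between the models' approximations of the truth, with the degrees of freedom that the models do not share, and with the ratio of true to assumed variance. They asked whether similar measures govern more general models.

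Other explanations are asymptotic. Berk [2] showed that a posterior need not converge when several distributions fit equally well. Yang and Zhu [3] and Huggins and Miller [4] obtained a two-point limit for the probabilities of distinct, equally misspecified, regular models of fixed dimension. As in Vuong's analysis of likelihood ratios [5], the log Bayes factor is then close to a random walk. This approximation is not available for models that are high-dimensional, and the usual expansions also fail for singular or multimodal ones.

Upper bounds on the sampling variance follow from the Efron–Stein and Poincaré inequalities [6]. Overconfidence needs the opposite: a proof that the log Bayes factor is spread out. This is harder, because a function can be very sensitive to the data and still hardly vary, a phenomenon known as superconcentration [7]. We determine how far this can go for Bayes factors.

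1. For independent data and general models with factorizing likelihoods, under a first-moment condition, the log Bayes factor is spread out once the predictive disagreement is large relative to $1+d$ (Theorem 1).
2. For Gaussian data and regression models with known error covariance and uniformly bounded posterior covariance, the variance is determined by the distance between fitted values, up to that bound and a logarithm. The sampling distribution is nearly normal when its standard deviation is large relative to the bound. All log-concave priors are covered (Theorem 2).
3. Both thresholds are of the right order (Theorem 3).

The next section defines the quantities involved. The three results follow in order, and the proofs are in the Appendix.

## Background and motivation

### Bayesian model probabilities

Let $y=(y_1,\dots,y_n)$ consist of independent observations, which need not be identically distributed and may include covariates. Model $M_k$, $k=1,2$, has a prior $\pi_k$ on an arbitrary parameter space and log-likelihood $\sum_i\ell_{ki}(y_i,\theta)$. Neither model has to be correct. Write $\Pi_k^y$ for the posterior of $\theta$, and

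$$L(y)=\log\frac{p(M_1\mid y)}{p(M_2\mid y)}=\log \mathrm B_{12}(y)+\log\frac{p(M_1)}{p(M_2)},\qquad V=\mathrm{Var}(L(y)).$$

Unless a model is indicated, probabilities and moments refer to the data-generating process. Let $y'$ be an independent replicate of $y$, and let $y^{(i)}$ be $y$ with $y_i$ replaced by $y_i'$.

**Assumption 1.** The functions $\ell_{ki}$ are finite and jointly measurable, the marginal likelihood of every subset of the observations is almost surely finite, and for all $k,i$,

$$\mathrm E\int\big(|\ell_{ki}(y_i,\theta)|+|\ell_{ki}(y_i',\theta)|\big)\,\Pi_k^y(d\theta)<\infty .$$

The probability that two replicates give odds above $e^t$ to opposite models is

$$R_t=2\Pr(L>t)\Pr(L<-t).$$

**Definition 1.** A sequence of comparisons is *overconfident* if there is $c>0$ such that $\liminf R_t\ge c$ for every $t>0$.

The sample size, the models, the priors and the data-generating process may all change along the sequence.

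### Disagreement and degrees of freedom

Let $\lambda_i(x)=\log p(x\mid y_{-i},M_1)-\log p(x\mid y_{-i},M_2)$ be the difference between the leave-one-out predictive scores for observation $i$. Then

$$\Delta_i=L(y)-L(y^{(i)})=\lambda_i(y_i)-\lambda_i(y_i').$$

We measure the *predictive disagreement* of the models by

$$U_t(y)=\frac12\sum_{i=1}^n\mathrm E\big[\min(\Delta_i^2,t^2)\mid y\big],\qquad 0<t\le\infty. \tag{1}$$

Without truncation, $\mathrm EU_\infty=\sum_i\mathrm E\,\mathrm{Var}(\lambda_i(y_i)\mid y_{-i})$. This is a population counterpart of the squared standard error reported in leave-one-out comparisons [8]. The Efron–Stein inequality gives $V\le \mathrm EU_\infty$.

The *effective degrees of freedom* of $M_k$ is the amount by which posterior draws fit the observed data better than they fit a replicate:

$$d_k=\sum_{i=1}^n\mathrm E\int\big(\ell_{ki}(y_i,\theta)-\ell_{ki}(y_i',\theta)\big)\,\Pi_k^y(d\theta),\qquad d=d_1+d_2. \tag{2}$$

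This is the optimism that underlies the WAIC penalty [9]. It also equals $\mathrm E\,\mathrm{KL}(\Pi_k^y\,\|\,\Pi_k^{y'})$, a form of the identity in [10], so it is nonnegative.

### The linear regression benchmark

In [1] the data are $\mathrm N(\mu_*,\sigma_*^2I)$, both models assume variance $\sigma^2$, and the fitted values are $H_ky$. With $\omega=\sigma_*^2/\sigma^2$, the variance formula obtained there is

$$V=\omega\,\frac{\|(H_1-H_2)\mu_*\|^2}{\sigma^2}+\frac{\omega^2}{2}\,\|H_1-H_2\|_F^2. \tag{3}$$

In this setting $d_k=\omega\,\mathrm{tr}(H_k)$. Since $L$ is quadratic, $V\le \mathrm EU_\infty\le 2V$. The predictive disagreement therefore combines all three sources of overconfidence found in [1], and it remains meaningful in general models.

## Overconfidence in general models

**Theorem 1.** *There is a universal constant $C$ such that, for independent observations and any two models satisfying Assumption 1,*

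$$\Pr\big(|L(y)-a|\le t,\ \ U_t(y)\ge u\big)\le C\left(\frac{t\,(t+d)}{u}\right)^{1/3}$$

*for all $a\in\mathbb R$ and all $t,u>0$.*

With $a=0$, the theorem says that a dataset can rarely produce both substantial disagreement and moderate posterior odds. The sample size, the number of parameters and the shape of the posteriors enter only through $U_t$ and $d$.

**Corollary 1.** *Consider a sequence of comparisons as in Theorem 1 with $U_1/(1+d)\to\infty$ in probability. Then $\min_kp(M_k\mid y)\to0$ in probability. With $p_+=\Pr(L>0)$,*

$$R_t=2p_+(1-p_+)+o(1)\qquad\text{for every }t>0 .$$

*In particular, the sequence is overconfident if and only if $\liminf p_+(1-p_+)>0$.*

Above the threshold, nearly every change of winner between replicates is a conclusive reversal.

The proof begins by showing that $L$ is a sum of independent terms plus a remainder of mean absolute size at most $d$. Used directly, this would require $\sqrt{U_1}\gg d$. For a disagreement of order $n$, that restricts the models to $d=o(\sqrt n)$.

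To reach $d=o(n)$, we hold most observations fixed and leave a random fraction $\varepsilon$ free. The disagreement and the degrees of freedom both shrink by the factor $\varepsilon$. If $U_1\gg 1+d$, we can choose $\varepsilon$ so that the remainder is negligible while the disagreement is still large. Esseen's inequality for sums [11] then applies. Random restrictions of this kind are a standard device in the analysis of Boolean functions [12].

**Remark 1.** Suppose that $|\ell_{ki}|\le b$. Then $|\Delta_i|\le4b$, and (1) and (2) give

$$U_1\ge\frac{\sum_i\mathrm{Var}(\lambda_i(y_i')\mid y)}{2+32b^2},\qquad d_k\le\mathrm E\sup_\theta\sum_i\big(\ell_{ki}(y_i,\theta)-\mathrm E\,\ell_{ki}(y_i,\theta)\big).$$

For fixed $b$, a uniform law of large numbers thus gives $d=o(n)$. Corollary 1 then applies, for any priors, whenever the average of these conditional variances stays bounded away from zero in probability. The models may be nonparametric or unidentified, and their posteriors need not concentrate.

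**Remark 2.** With a fixed number of models, suppose that every pair meets the condition of Corollary 1. Then the largest posterior model probability tends to one in probability.

## Overconfidence in Gaussian regression models

### General priors

The ratio $U_1/d$ can be small when two flexible models give similar fits. Formula (3) suggests that overconfidence should still occur. We show that it does for a broad class of non-conjugate regressions.

Let $\Sigma$ and $\Sigma_*$ be positive definite, with $\Sigma$ known, and consider

$$M_*:\ y\sim\mathrm N(\mu_*,\Sigma_*),\qquad\quad M_k:\ y\mid\mu\sim\mathrm N(\mu,\Sigma),\quad\mu\sim\pi_k. \tag{4}$$

Here $\pi_k$ is the prior that the model induces on the mean vector in $\mathbb R^n$. Multivariate responses are included by stacking. Put $\nu=\Sigma_*^{1/2}\Sigma^{-1}\mu$, let $\omega$ be the largest eigenvalue of $\Sigma^{-1}\Sigma_*$, and define

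$$\delta(y)=\mathrm E(\nu\mid y,M_1)-\mathrm E(\nu\mid y,M_2),\qquad D=\mathrm E\|\delta(y)\|^2 .$$

Thus $D$ is the expected squared distance between the fitted values, on a standardized scale. In the benchmark model it equals (3) with the second term doubled. Counting $y$ as a single observation in (2), Gaussian integration by parts gives

$$d_k=\mathrm E\,\mathrm{tr}\,\mathrm{Cov}(\nu\mid y,M_k).$$

**Definition 2.** The comparison (4) is *$\Lambda$-regular* if, for $k=1,2$, all $y\in\mathbb R^n$ and all $\tau\in[0,1]$, the distribution proportional to $e^{-\tau\|\nu\|^2/2}\,\Pi_k^y(d\mu)$ satisfies $\mathrm{Cov}(\nu)\preceq\Lambda I$.

By the Brascamp–Lieb inequality [13], any two log-concave priors give a comparison that is $\Lambda$-regular with $\Lambda=\omega$. Examples are Gaussian process, lasso, elastic net and total variation priors with fixed hyperparameters, and their truncations to convex sets. The design matrices are arbitrary.

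Log-concavity is not necessary. If $\mu=X\beta$ with $X$ of full column rank, and $\beta$ has a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq-\frac12X^T\Sigma^{-1}X$, the same inequality gives the bound $2\omega$. This covers Student-$t$ priors with sufficiently informative designs.

**Theorem 2.** *Suppose that the comparison (4) is $\Lambda$-regular and $D>0$. Then*

$$\frac{D}{8(1+2\Lambda)\log(e+d/D)}\ \le\ V\ \le\ D, \tag{5}$$

*and*

$$\sup_x\Big|\Pr\Big(\frac{L-\mathrm EL}{\sqrt V}\le x\Big)-\Phi(x)\Big|\le\Big(\frac{\Lambda^2}{V}\Big)^{1/4}. \tag{6}$$

**Corollary 2.** *A sequence of $\Lambda$-regular comparisons with $\Lambda$ bounded is overconfident if and only if $V\to\infty$ and $\zeta=\mathrm EL/\sqrt V$ stays bounded. In that case $R_t=2\Phi(\zeta)\Phi(-\zeta)+o(1)$ for every $t>0$. The condition $V\to\infty$ holds if $D/\log(e+d)\to\infty$, and only if $D\to\infty$.*

Since $d\le2n\Lambda$, it is always enough that $D\gg\log n$. In other words, the standardized fitted values need only differ by much more than $\sqrt{(\log n)/n}$ per observation, in root mean square. Two models can therefore give practically identical fits while their posterior probabilities sit at zero and one.

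The main content of Theorem 2 is the lower bound in (5). The closest inequalities we know of come from empirical Bayes [14, 15]. They bound the distance between posterior means by the Hellinger distance between marginal likelihoods, up to logarithms, in fixed dimension and with data drawn from one of the models. In (5) the dimension does not appear, both models may be wrong, and their marginal likelihoods may be nearly mutually singular.

The proof supplies both models with additional data generated from the posterior of $M_1$, which is a form of Eldan's stochastic localization [16]. If $\delta$ oscillated rapidly, the disagreement would have to grow exponentially as these data arrive, and the degrees of freedom limit that growth. This adapts the logarithmic convexity method of Agmon and Nirenberg [17]. Klartag and Putterman [18] proved a related monotonicity for a single log-concave prior, with data drawn from that model. The bound (6) is a variant of Chatterjee's second-order Poincaré inequality [19].

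**Remark 3.** The quantity $D$ can be estimated from the two posterior means on the observed data. As a function of the standardized errors, $\|\delta(y)\|$ is $\Lambda$-Lipschitz, so

$$\mathrm E\big(\|\delta(y)\|-\sqrt D\big)^2\le2\,\mathrm{Var}\|\delta(y)\|\le2\Lambda^2 .$$

**Remark 4.** Models with different known error covariances $\Sigma_1,\Sigma_2$ are also covered. Choose a positive definite $\Sigma\preceq\Sigma_1,\Sigma_2$ and convolve $\pi_k$ with $\mathrm N(0,\Sigma_k-\Sigma)$. This preserves log-concavity.

### Sharpness of the thresholds

**Theorem 3.** *There are universal constants $c,C>0$ such that the following hold.*

*i) For every $\varepsilon>0$ there are a constant $C_\varepsilon$, a sequence of comparisons with i.i.d. data satisfying Assumption 1, and numbers $u\to\infty$, such that*

$$d\le C_\varepsilon u,\qquad\Pr(U_1\ge u)\ge1-\varepsilon,\qquad |L(y)|\le C_\varepsilon\ \text{ for all }y .$$

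*ii) There is a sequence of comparisons (4) with $\Sigma=\Sigma_*=I$ and log-concave priors such that $D\to\infty$ and $D\ge c\log(e+d)$, while $\mathrm EL=0$ and $V\le16$.*

*iii) There are $\Lambda$-regular comparisons, with $\Lambda$ and $d/D$ both arbitrarily large, such that*

$$V\le \frac{C\,D}{(1+2\Lambda)\log(e+d/D)} .$$

Part i) shows that a disagreement of the same order as $d$ does not suffice in Corollary 1. Part ii) does the same for the threshold $\log(e+d)$ in Corollary 2. Part iii) shows that both factors in the denominator of (5) are needed simultaneously.

The examples in i) and iii) are variable selection problems with multimodal posteriors. The fitted values jump between modes as the data change, but the Bayes factor stays bounded.

## Discussion and Conclusion

The mechanism found in [1] for linear regression is general. Under Assumption 1, a predictive disagreement that is large relative to $1+d$ forces the posterior model probabilities towards zero and one. In Gaussian regression with bounded posterior covariance, a logarithmic disagreement is enough. Above these thresholds, a model probability near one is what we should expect to see even when the winner is decided by chance.

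Three questions remain. First, Theorem 1 needs independent observations, so it does not cover general time series such as the macroeconomic application in [1]. Second, we have proved the logarithmic threshold only for Gaussian likelihoods and Gaussian data, and do not know whether it holds for generalized linear models. Third, Theorem 3 concerns the location of the thresholds. We do not claim that the exponents $1/3$ in Theorem 1 and $1/4$ in (6) are optimal.

## Appendix A: Proofs

### Preliminaries

We use five standard facts. Below, $Z$ is a standard normal vector and $c,C$ are universal constants that may change from line to line.

**(P1)** Esseen's inequality [11]. If $g_1,\dots,g_n$ are independent and $g_i'$ are independent copies, then

$$\sup_a\Pr\Big(\Big|\sum_ig_i-a\Big|\le2\Big)\le C\Big(\sum_i\mathrm E\min\big((g_i-g_i')^2,1\big)\Big)^{-1/2}.$$

**(P2)** The Gaussian Poincaré inequality [6]. For smooth $f$, $\mathrm{Var}f(Z)\le\mathrm E\|\nabla f(Z)\|^2$.

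**(P3)** Talagrand's inequality in Gaussian form [20]. For smooth $f$ with bounded gradient,

$$\mathrm{Var}f(Z)\le C\sum_j\frac{\|\partial_jf\|_{L^2}^2}{1+\log\big(\|\partial_jf\|_{L^2}/\|\partial_jf\|_{L^1}\big)},$$

with norms taken under the law of $Z$.

**(P4)** Let $\rho=e^{-W}$ be a smooth probability density with finite moments of all orders and bounded $\nabla^2W$. Put $\mathcal Nu=-\Delta u+\nabla W^T\nabla u$, where $\Delta$ is the Laplacian. For smooth $u,g$ whose derivatives grow at most polynomially,

$$\int\nabla u^T\nabla g\,\rho=\int g\,\mathcal Nu\,\rho,\qquad\int(\mathcal Nu)^2\rho=\int\big(\|\nabla^2u\|_F^2+\nabla u^T\,\nabla^2W\,\nabla u\big)\rho .$$

Both identities follow by integration by parts with a cutoff. The second uses $\nabla\mathcal Nu=\mathcal N\nabla u+\nabla^2W\,\nabla u$.

**(P5)** If two laws on $\mathbb R$ have 1-Wasserstein distance $w$, and one has a density bounded by $b$, then their distribution functions differ by at most $\sqrt{2bw}$ [21].

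### Proof of Theorem 1

For an integrable function $r$ of the data, define

$$\mathcal Ar(y)=\sum_i\mathrm E\big[r(y)-r(y^{(i)})\mid y\big].$$

Call $g$ *additive* if $g(y)=\sum_ig_i(y_i)$ with integrable terms. For such a function, $\mathcal Ag=g-\mathrm Eg$.

**Lemma 1.** *Under Assumption 1, $\log p(y\mid M_k)$ is the sum of an additive function and a remainder $r_k$ with*

$$r_k\ge0,\qquad\mathrm Er_k=d_k,\qquad\mathrm E|\mathcal Ar_k|\le4d_k .$$

*Proof.* Drop the index $k$, including from $d_k$, and put $f(y)=\log p(y\mid M)$. For two datasets $x$ and $y$, let

$$b(y,x)=\int\sum_i\ell_i(y_i,\theta)\,\Pi^x(d\theta).$$

By Bayes' theorem,

$$K(x,y):=\mathrm{KL}(\Pi^x\,\|\,\Pi^y)=b(x,x)-b(y,x)-f(x)+f(y)\ \ge0. \tag{7}$$

The terms in $f$ cancel in $K(x,y)+K(y,x)$. Assumption 1 makes this sum integrable for the pairs $(y,y')$ and $(y,y^{(i)})$, so each of its two nonnegative parts is integrable. Hence $f(y)-f(y')$ is integrable, and by independence so is $f(y)$. Taking expectations in (7) gives

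$$\mathrm EK(y,y')=\mathrm EK(y',y)=\sum_i\mathrm EK(y,y^{(i)})=d. \tag{8}$$

The function $G(y)=\mathrm E[b(y,y')\mid y]$ is additive, and $\mathrm Eb(y,y)-\mathrm EG=d$. Define

$$r(y)=\mathrm E[K(y',y)\mid y].$$

By (7), $r=f-G+\text{constant}$. Also $r\ge0$, and $\mathrm Er=d$ by (8).

Now introduce the nonnegative functions

$$s_1(y)=\mathrm E[K(y,y')+K(y',y)\mid y],\qquad s_2(y)=\sum_i\mathrm E[K(y,y^{(i)})\mid y],$$

whose means are $2d$ and $d$. Using (7), and the fact that $b(\cdot,y)$ is a sum over observations,

$$\begin{aligned}
s_1(y)&=b(y,y)-\mathrm E[b(y',y)\mid y]+\mathrm Eb(y,y)-G(y),\\
\mathcal Af(y)&=b(y,y)-\mathrm E[b(y',y)\mid y]-s_2(y).
\end{aligned}$$

It follows that

$$\mathcal Ar=\mathcal Af-G+\mathrm EG=s_1-s_2-d,$$

and so $\mathrm E|\mathcal Ar|\le4d$. ∎

**Lemma 2.** *Under Assumption 1, for all $a\in\mathbb R$, $t>0$ and $u\ge t^2$,*

$$\Pr(|L-a|\le t,\ U_t\ge u)\le\frac{Ct}{\sqrt u}+\frac{33d}{t}.$$

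*Proof.* By Lemma 1, $L=g+r$, where $g$ is additive and $r=r_1-r_2$ satisfies $\mathrm E|r|\le d$ and $\mathrm E|\mathcal Ar|\le4d$. We use only these properties. Dividing $L,g,r,a,d$ by $t$ and $u$ by $t^2$, we may assume $t=1$.

For a function $f$ of the data, write

$$U[f]=\frac12\sum_i\mathrm E\big[\min\big((f(y)-f(y^{(i)}))^2,1\big)\mid y\big].$$

Then $U_1=U[L]\le2U[g]+2U[r]$. The event in the lemma is therefore contained in the union of

$$E_1=\{|r|>1\},\qquad E_2=\{|r|\le1,\ U[r]\ge u/4\},\qquad E_3=\{|g-a|\le2,\ U[g]\ge u/4\}.$$

Markov's inequality gives $\Pr(E_1)\le d$.

For $E_2$, let $h(x)=\max(-2,\min(x,2))$. The pair $(y,y^{(i)})$ is exchangeable, so

$$\mathrm E[h(r)\,\mathcal Ar]=\frac12\sum_i\mathrm E\Big[\big(h(r(y))-h(r(y^{(i)}))\big)\big(r(y)-r(y^{(i)})\big)\Big].$$

Each product on the right is nonnegative. When $|r(y)|\le1$, it is at least $\min((r(y)-r(y^{(i)}))^2,1)$. Hence

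$$\mathrm E\big[\mathbf 1\{|r|\le1\}\,U[r]\big]\le2\,\mathrm E|\mathcal Ar|\le8d,$$

and $\Pr(E_2)\le32d/u\le32d$.

For $E_3$, let $w=\mathrm EU[g]$. If $w\ge u/8$, then (P1) gives $\Pr(E_3)\le C/\sqrt u$. Suppose instead that $w<u/8$. Since $U[g]$ is a sum of independent variables with values in $[0,\frac12]$, its variance is at most $w/2$. Chebyshev's inequality gives $\Pr(E_3)\le4/u\le4/\sqrt u$. ∎

*Proof of Theorem 1.* Put $q=u/(t(t+d))$. We may assume $q\ge8$, since otherwise the claim holds with $C=2$. Let

$$\varepsilon=q^{-1/3}\frac{t}{t+d}\le1,\qquad\text{so that}\qquad\varepsilon u=q^{2/3}t^2\ge4t^2,\qquad\frac{\varepsilon d}{t}\le q^{-1/3}.$$

Form a random set $S$ by including each index with probability $\varepsilon$, independently of the other indices and of the data. Let $U_t^S$ be the sum (1) restricted to $i\in S$.

The terms of (1) lie in $[0,t^2/2]$. Given $y$, the variable $U_t^S$ therefore has mean $\varepsilon U_t$ and variance at most $\varepsilon U_tt^2/2$. By Chebyshev's inequality,

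$$\Pr\big(U_t\ge u,\ U_t^S<\varepsilon u/2\big)\le\frac{2t^2}{\varepsilon u}=2q^{-2/3}. \tag{9}$$

Now condition on $S$ and on the observations outside $S$. What remains is a comparison based on the independent data $(y_i)_{i\in S}$, with priors and model odds updated by the other observations. It satisfies Assumption 1 almost surely. Its log posterior odds are $L$, and its predictive disagreement is $U_t^S$.

Its degrees of freedom $d^S$ are obtained from (2) by summing over $i\in S$ and taking conditional expectations. Thus $\mathrm Ed^S=\varepsilon d$. Applying Lemma 2 conditionally and then averaging gives

$$\Pr\big(|L-a|\le t,\ U_t^S\ge\varepsilon u/2\big)\le\frac{Ct}{\sqrt{\varepsilon u/2}}+\frac{33\,\varepsilon d}{t}\le(\sqrt2\,C+33)\,q^{-1/3}.$$

Adding (9) proves the theorem. ∎

*Proof of Corollary 1.* For $t\ge1$ we have $U_t\ge U_1$ and $t(t+d)\le t^2(1+d)$. So for every fixed $q>0$,

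$$\Pr(|L|\le t)\le\Pr\big(U_1<q(1+d)\big)+C(t^2/q)^{1/3}.$$

Take the limit along the sequence and then let $q\to\infty$. This shows that $\Pr(|L|\le t)\to0$ for every $t$, which gives all the claims. ∎

### Proof of Theorem 2

Write $y=\mu_*+\Sigma_*^{1/2}Z$. Let $Q_k$ be the posterior law of $\nu$ under $M_k$ when the data equal $\mu_*$. For $\tau\in[0,1]$ and $x\in\mathbb R^n$, define

$$\varphi_k(\tau,x)=\log\int e^{x^T\nu-\tau\|\nu\|^2/2}\,Q_k(d\nu),\qquad a_k=\nabla\varphi_k,\qquad C_k=\nabla^2\varphi_k,$$

with derivatives taken in $x$. These functions are smooth because $Q_k$ has Gaussian tails.

The vector $a_k$ and the matrix $C_k$ are the mean and covariance of the tilted law. At $(\tau,x)=(0,Z)$, that law is the posterior given $y$. Definition 2 says that $0\preceq C_k\preceq\Lambda I$.

Put $v=a_1-a_2$. Then $L=f(Z)$, where $f=\varphi_1(0,\cdot)-\varphi_2(0,\cdot)+\text{constant}$, and

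$$\nabla f(Z)=v(0,Z)=\delta(y),\qquad\|\nabla^2f\|_{\mathrm{op}}\le\Lambda .$$

The upper bound in (5) is now (P2). The lower bound rests on the following lemma.

**Lemma 3.** *With $\kappa=1+2\Lambda$,*

$$\mathrm E\|\nabla^2f(Z)\|_F^2\le7\kappa\,D\log(e+d/D).$$

*Proof.*

*Step 1: additional data.* Given $Z$, draw $\nu_1$ and $\nu_2$ independently from the two posteriors. With an independent standard normal vector $\xi$, put

$$X_\tau^k=Z+\tau\nu_k+\sqrt\tau\,\xi .$$

Bayes' theorem gives

$$a_k(\tau,X_\tau^k)=\mathrm E(\nu_k\mid Z,X_\tau^k). \tag{10}$$

Let $\gamma$ be the standard normal density, let $\psi_0=\gamma\,e^{-\varphi_1(0,\cdot)}$, and let $\psi_\tau$ be the convolution of $\psi_0$ with $\mathrm N(0,\tau I)$. Integrating out $\nu_1$ and then $Z$ shows that $X_\tau^1$ has density

$$\rho_\tau=e^{\varphi_1(\tau,\cdot)}\,\psi_\tau=:e^{-W_\tau}.$$

We have $\nabla^2\log\psi_0=-I-C_1(0,\cdot)\succeq-(1+\Lambda)I$. Thus $x\mapsto\psi_0(x+z)\,e^{(1+\Lambda)\|x\|^2/2}$ is log-convex for every $z$. Mixtures of log-convex functions are log-convex, so $\nabla^2\log\psi_\tau\succeq-(1+\Lambda)I$. It follows that

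$$\nabla^2W_\tau+2C_1=C_1-\nabla^2\log\psi_\tau\preceq\kappa I. \tag{11}$$

*Step 2: regularity.* Convolution preserves log-concavity [13], so $\nabla^2\log\psi_\tau\preceq0$. Hence $\nabla^2W_\tau$ is bounded.

Because $C_k\preceq\Lambda I$ for all $x$, every tilted law is sub-Gaussian about its mean with variance parameter $\Lambda$. Each $x$-derivative of $\varphi_k$ of order at least two is a cumulant of such a law, and is therefore bounded. In particular, $a_k$ grows at most linearly. All moments of $X^1_\tau$ are bounded uniformly in $\tau\in[0,1]$. These facts justify (P4) and the removal of cutoffs below.

The function $e^{\varphi_k}$ solves $(\partial_\tau+\frac12\Delta)e^{\varphi_k}=0$, while $\partial_\tau\psi=\frac12\Delta\psi$. Consequently

$$\partial_\tau a_k=-\tfrac12\Delta a_k-C_ka_k,\qquad\partial_\tau\rho=\tfrac12\Delta\rho-\mathrm{div}(\rho\,a_1).$$

Define $\mathcal G=\partial_\tau+\frac12\Delta+a_1^T\nabla$. For smooth $u$ whose derivatives grow at most polynomially,

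$$\frac{d}{d\tau}\int u\,\rho_\tau=\int\mathcal Gu\,\rho_\tau .$$

Acting on each coordinate, $\mathcal Ga_1=0$ and $\mathcal Ga_2=C_2v$. The disagreement therefore satisfies the linear equation

$$\mathcal Gv=g,\qquad g:=-C_2v. \tag{12}$$

*Step 3: a lower bound on growth.* In this step, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\tau$ are the inner product and norm of vector fields in $L^2(\rho_\tau)$. The operator $\mathcal N$ of (P4), with $W=W_\tau$, acts on each coordinate. Put

$$D_\tau=\|v\|_\tau^2,\qquad F_\tau=\sum_j\int\|\nabla v_j\|^2\rho_\tau=\langle\mathcal Nv,v\rangle .$$

Then $D_0=D$ and $F_0=\mathrm E\|\nabla^2f(Z)\|_F^2$. Also $\|g\|_\tau^2\le\Lambda^2D_\tau$. By (12),

$$D_\tau'=F_\tau+2\langle g,v\rangle\ge F_\tau-2\Lambda D_\tau. \tag{13}$$

In particular, $D_\tau>0$ on $[0,1]$.

Differentiating (12) gives $\mathcal G\nabla v_j=\nabla g_j-C_1\nabla v_j$. Using (P4) and then (11),

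$$\begin{aligned}
F_\tau'&=\sum_j\int\Big(\|\nabla^2v_j\|_F^2+2\nabla v_j^T\nabla g_j-2\nabla v_j^TC_1\nabla v_j\Big)\rho_\tau\\
&=\|\mathcal Nv\|_\tau^2+2\langle\mathcal Nv,g\rangle-\sum_j\int\nabla v_j^T(\nabla^2W_\tau+2C_1)\nabla v_j\,\rho_\tau\\
&\ge\|w\|_\tau^2-\Lambda^2D_\tau-\kappa F_\tau,
\end{aligned}$$

where $w=\mathcal Nv+g$. Moreover $F_\tau=\langle w,v\rangle-\langle g,v\rangle$ and $D_\tau'=\langle w,v\rangle+\langle g,v\rangle$. Hence

$$F_\tau D_\tau'\le\langle w,v\rangle^2\le\|w\|_\tau^2\,D_\tau .$$

The ratio $\eta_\tau=F_\tau/D_\tau$ therefore satisfies $\eta_\tau'\ge-\Lambda^2-\kappa\eta_\tau$, which implies

$$\eta_\tau\ge e^{-\kappa\tau}\eta_0-\Lambda^2/\kappa .$$

By (13), $(\log D_\tau)'\ge\eta_\tau-2\Lambda$. Integrate up to $T=1/\kappa\le1$ and use $\Lambda/\kappa\le\frac12$ to obtain

$$\log\frac{D_T}{D}\ge\frac{1-e^{-1}}{\kappa}\,\eta_0-\frac54. \tag{14}$$

*Step 4: an upper bound on growth.* Decompose

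$$\begin{aligned}
v(T,X_T^1)={}&\big[a_1(T,X_T^1)-a_1(0,Z)\big]+v(0,Z)+\big[a_2(0,Z)-a_2(T,X_T^2)\big]\\
&+\big[a_2(T,X_T^2)-a_2(T,X_T^1)\big].
\end{aligned}$$

By (10) and Jensen's inequality, the first and third terms have mean squared norms at most $d_1$ and $d_2$. The second has mean squared norm $D$.

The fourth has norm at most $\Lambda T\|\nu_1-\nu_2\|\le\frac12\|\nu_1-\nu_2\|$, and $\mathrm E\|\nu_1-\nu_2\|^2=D+d$. Therefore

$$\sqrt{D_T}\le\sqrt{d_1}+\sqrt D+\sqrt{d_2}+\tfrac12\sqrt{D+d}\le\big(\sqrt3+\tfrac12\big)\sqrt{D+d},$$

so $D_T\le5(D+d)$. Together with (14), this gives

$$\eta_0\le\frac{\kappa}{1-e^{-1}}\Big(\log(1+d/D)+\log5+\frac54\Big)\le7\kappa\log(e+d/D).\qquad∎$$

*Proof of the lower bound in (5).* Apply (P4) with $\rho=\gamma$. By the Cauchy–Schwarz inequality,

$$D^2=\big(\mathrm E[(f-\mathrm Ef)\,\mathcal Nf]\big)^2\le V\,\mathrm E(\mathcal Nf)^2=V(F_0+D).$$

Lemma 3 bounds $F_0+D$ by $8\kappa D\log(e+d/D)$. ∎

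*Proof of (6).* Let $(B_s)$ be a Brownian motion with $B_1=Z$, and put $u_s=\mathrm E[\nabla f(B_1)\mid B_s]$. By Itô's formula,

$$Y_s:=\mathrm E[f(B_1)\mid B_s]-\mathrm EL=\int_0^su_r^T\,dB_r .$$

Let $b(s)=\mathrm E\|u_s\|^2$ and $V_s=\int_s^1b(r)\,dr$, so that $V_0=V>0$. Since $u_s$ is a martingale, $b$ is nondecreasing. Thus $V_s\ge(1-s)b(s)$, and $V_s>0$ for $s<1$.

As a function of $B_s$, the vector $u_s$ is $\Lambda$-Lipschitz. Hence (P2) gives $\mathrm{Var}\|u_s\|^2\le4s\Lambda^2b(s)$.

Take a smooth $h$ with bounded derivatives and $|h'|\le1$. Put $H(s,x)=\mathrm Eh(x+\sqrt{V_s}\,\xi)$, where $\xi\sim\mathrm N(0,1)$. Then $\partial_sH=-\frac12b(s)\,\partial_x^2H$, and Gaussian integration by parts gives $|\partial_x^2H|\le\sqrt{2/(\pi V_s)}$. Itô's formula yields

$$\begin{aligned}
\big|\mathrm Eh(Y_1)-\mathrm Eh(\sqrt V\xi)\big|&=\frac12\left|\int_0^1\mathrm E\Big[\partial_x^2H(s,Y_s)\big(\|u_s\|^2-b(s)\big)\Big]ds\right|\\
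&\le\Lambda\sqrt{\frac2\pi}\int_0^1\sqrt{\frac{s}{1-s}}\,ds=\Lambda\sqrt{\frac\pi2}.
\end{aligned}$$

By approximation this holds for all 1-Lipschitz $h$, so it bounds the 1-Wasserstein distance. Now apply (P5) with the density bound $(2\pi V)^{-1/2}$. ∎

*Proof of Corollary 2.* Chebyshev's inequality gives

$$R_t\le\Pr(|L(y)-L(y')|>2t)\le \frac{V}{2t^2},\qquad R_t\le\frac{2}{\zeta^2}.$$

Overconfidence therefore forces $V\to\infty$ and $\zeta$ bounded. Conversely, if $V\to\infty$, then (6) gives $R_t=2\Phi(\zeta)\Phi(-\zeta)+o(1)$ for each $t$, and the leading term is bounded away from zero when $\zeta$ is bounded. The last statement follows from (5), since $\log(e+d/D)\le\log(e+d)$ when $D\ge1$. ∎

### Proof of Theorem 3

We take equal prior model probabilities and start from (4) with $\mu_*=0$ and $\Sigma=\Sigma_*=I$, writing $z$ for the data. The signs $\pm$ refer to $M_1$ and $M_2$. Let $\chi(x)=\log\frac{1+x}{1-x}$, so that $2\le\chi'\le\frac83$ on $[-\frac12,\frac12]$.

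Let $m$ be even and $R=2\sqrt{2\log m}$. Choose signs $s_1,\dots,s_m\in\{-1,1\}$ that sum to zero. For $z\in\mathbb R^m$, put

$$p_j(z)=\frac{e^{Rz_j}}{\sum_ie^{Rz_i}},\qquad b(z)=\sum_js_jp_j(z).$$

The next lemma is an instance of superconcentration in the random energy model [7].

**Lemma 4.** *Let $\alpha=\mathrm Eb(Z)^2$ and $\beta=\mathrm E\|\nabla b(Z)\|^2$. For large $m$, we have $\alpha\ge\frac13$ and $\beta\ge c\,\alpha\log m$. Also $\|\nabla b\|\le2R$.*

*Proof.* Let $q=\mathrm E\sum_jp_j^2$. Gaussian integration by parts gives

$$R(1-q)=\mathrm E\sum_jZ_jp_j\le\mathrm E\max_jZ_j\le R/2,$$

so $q\ge\frac12$. By exchangeability, $\mathrm Eb=0$ and $\alpha=q-(1-q)/(m-1)\ge\frac13$. Then $\beta\ge\frac13$ by (P2).

Since $\partial_jb=Rp_j(s_j-b)$, we have $\|\nabla b\|\le2R$ and $\|\partial_jb\|_{L^1}\le2R/m$. By symmetry, $\|\partial_jb\|_{L^2}^2=\beta/m$. The ratio of the $L^2$ norm to the $L^1$ norm is thus at least $\sqrt{m/3}/(2R)$, which exceeds $m^{1/4}$ for large $m$. Now (P3) gives $\alpha\le C\beta/\log m$. ∎

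*Part i).* Let $\mu$ consist of $J$ independent blocks of length $m$. Each block equals $Re_j$ with prior probability $(1\pm s_j/2)/m$, where $e_j$ is the $j$th unit vector. If $z^1,\dots,z^J$ are the blocks of the data, then

$$L=\sum_{l=1}^J\chi\big(b(z^l)/2\big),\qquad|L|\le J\log3,\qquad\|\nabla L\|^2\ge\sum_l\|\nabla b(z^l)\|^2 .$$

Since $\|\mu\|^2=JR^2$, we also have $d\le2JR^2$.

Lemma 4 gives $\Pr(\|\nabla b\|^2\ge\beta/2)\ge\beta/(8R^2)\ge c$. We can therefore fix $J$, depending only on $\varepsilon$, so that $\Pr(\|\nabla L\|^2\ge\beta/2)\ge1-\varepsilon/2$.

To obtain i.i.d. data, let $y_i=\sqrt n\,\xi_i$ for $i\le n$, with $\xi_i\sim\mathrm N(0,I_{Jm})$, and let both models assume $y_i\sim\mathrm N(\mu,nI)$. Assumption 1 holds. The sample mean $z$ is sufficient and standard normal. Hence $L$ is the function of $z$ above, and by (8) the value of $d$ is unchanged.

For fixed $m$ and $J$, the first two derivatives of $L$ are bounded. A Taylor expansion gives

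$$\min(\Delta_i^2,1)=n^{-1}\big(\nabla L(z)^T(\xi_i-\xi_i')\big)^2+O\big(n^{-3/2}\|\xi_i-\xi_i'\|^3\big).$$

As $n\to\infty$, it follows that

$$U_1=\tfrac12\nabla L^T\Big(I+n^{-1}\sum_i\xi_i\xi_i^T\Big)\nabla L+o_P(1)=\|\nabla L\|^2+o_P(1).$$

Put $u=\beta/4\ge c\log m$. For each $m$, choose $n$ so large that $\Pr(U_1\ge u)\ge1-\varepsilon$. Since $d\le16J\log m$, letting $m\to\infty$ proves i).

*Part ii).* Let $w\ge2$. Give the coordinates of $\mu$ independent priors with density

$$\Big(1\pm\frac{\sin(wx)}{4w^2}\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}} .$$

The second derivative of the logarithm of the first factor is at most $4/15$, so both priors are log-concave. With $A=e^{-w^2/4}/(4w^2)$, a Gaussian integral gives

$$L=\sum_{i=1}^n\chi\big(A\sin(wz_i/2)\big).$$

Take $n=\lceil A^{-2}\rceil$. By symmetry $\mathrm EL=0$, and $V\le(8/3)^2nA^2\le16$. Since $\mathrm E\cos^2(wz_i/2)\ge\frac12$,

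$$D\ge nA^2w^2/2\ge w^2/2 .$$

Finally, $d\le2n$ gives $\log(e+d)\le Cw^2$. Letting $w\to\infty$ proves ii).

*Part iii).* Use $J$ blocks again, and give $\mu=(Re_{j_1},\dots,Re_{j_J})$ the prior probability $m^{-J}(1\pm\frac12s_{j_1}\cdots s_{j_J})$. Then

$$L=\chi\Big(\tfrac12\prod_lb(z^l)\Big),\qquad V\le2\alpha^J,\qquad D\ge J\beta\alpha^{J-1},\qquad d\le2JR^2 .$$

Since $\|\mu\|$ is constant, the factor involving $\tau$ in Definition 2 has no effect. Under the uniform prior, the posterior has independent blocks and covariance at most $R^2I$. Each of our two posteriors has density at most $3$ with respect to it. The comparison is therefore $\Lambda$-regular with $\Lambda=3R^2=24\log m$.

Lemma 4 gives $D/V\ge cJ\log m$ and $d/D\le C\,3^J$. Hence

$$(1+2\Lambda)\log(e+d/D)\le CJ\log m\le C'D/V .$$

In the other direction, (5) now forces $\log(e+d/D)\ge cJ$. Thus $\Lambda$ and $d/D$ both become arbitrarily large as $m$ and $J$ grow. ∎
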